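# Corners, Notches, and the Completeness of Convex Relaxation for ℓ₂ Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A certifier is *complete* on a class of networks, in the sense of Leino (2023), if every decision boundary in the class has some implementation on which exactly the robust points are certified. Leino proved that Lipschitz-based $\ell_2$ certification is incomplete on piecewise-linear networks because it cannot follow the curved frontier around a corner, and suggested that convex relaxations share this defect. We show that they do not, and we identify the obstruction they face instead. A binary piecewise-linear classifier has a ReLU implementation that the standard triangle relaxation certifies exactly if and only if robust balls cannot sink into a local configuration that we call a *notch*. As a result, the triangle relaxation is complete in the plane and incomplete from dimension three onward, where no elementwise piecewise-linear activation repairs it. Corners are harmless: a convex polyhedral boundary with $N$ facets is certified exactly using $O(N^2)$ ReLUs, in any dimension. Finally, we prove that with MinMax activations the same unit-by-unit relaxation is complete in every dimension.

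## 1 Introduction

Certified defenses against adversarial examples (Szegedy et al., 2014) pair a network with a procedure that proves its prediction constant on a small ball. Deciding this exactly is intractable in general (Katz et al., 2017), so efficient procedures reject some points that are in fact robust. When the network is built with the certifier in mind, however, what matters is how the certifier performs on the best network for the task.

Leino (2023) made this precise by asking whether each decision boundary has *some* implementation on which the certifier makes no mistakes. For Lipschitz-based $\ell_2$ certification of piecewise-linear networks the answer is no. The robust region curves around each corner of the boundary, while the certified region is polyhedral. Leino calls certifiers with this defect *piecewise-linear limited* (PLL), argues informally that two basic convex relaxations are among them, and proposes smooth activations as a remedy. The certifiers that he notes are complete on piecewise-linear networks all take exponential time.

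This leaves a natural question: **which decision boundaries can convex relaxation certify exactly, if we may choose the implementation?** One might expect very few. Baader et al. (2024) proved that the triangle relaxation, the tightest relaxation of an individual ReLU, gives inexact bounds on some box for every network computing $\max(x_1,x_2)$. This is the very function that defines Leino's corner.

We find that the roundness of the Euclidean ball, which defeats Lipschitz-based certification, helps convex relaxation. A ball touches a polyhedral boundary at isolated points, and a network can check these contacts separately. The only obstruction lies in the shape of the boundary at a single contact.

Our contributions are the following. (1) We characterize the binary classifiers that have a ReLU implementation certified exactly by the triangle relaxation, and deduce that this relaxation is complete precisely in dimensions one and two. (2) We show that MinMax activations make convex relaxation complete in all dimensions. (3) We give an explicit network of quadratic size for every convex polyhedral boundary. For Leino's corner it has ten neurons.

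Section 2 states the completeness results, and Section 3 turns to capacity. Section 4 discusses related work and Section 5 concludes. All proofs appear in Appendix A.

## 2 Completeness of Convex Relaxation

We first fix the certifier and the notion of completeness. We then show that curvature is no obstacle, describe what is, and remove that obstacle by a change of activation.

### 2.1 Certification Modulo the Decision Boundary

A network $f:\mathbb R^n\to\mathbb R^m$, with $m\ge2$, is a finite sequence of units. The pre-activations of each unit, and the final logits, are affine in the input and the outputs of earlier units, so skip connections are allowed. An *elementwise* unit outputs $\sigma(z)$, where $\sigma:\mathbb R\to\mathbb R$ is continuous and piecewise linear with finitely many pieces. The ReLU $z_+=\max(z,0)$ is an example. A *MinMax* unit (Anil et al., 2019) outputs the minimum and the maximum of two pre-activations.

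The classifier $F$ of a network is given by its *class regions*
$$U_i=\{x: f_i(x)>f_j(x)\text{ for all }j\ne i\}.$$
The remaining points, where the top logits tie, form the decision boundary. Class regions are open and *polyhedral*, meaning that they are Boolean combinations of finitely many half-spaces. Any network with the same class regions is an *implementation* of $F$. Balls $B(c,r)$ are closed and Euclidean, with $r>0$. A point $c$ is *$\epsilon$-robust* if $B(c,\epsilon)$ lies in one class region.

**Definition 1** (Completeness; Leino, 2023). A network is *tight* for a certifier at radius $\epsilon$ if the certified points are exactly the $\epsilon$-robust points. The certifier is *complete* on a class of networks if, for every $\epsilon>0$, every classifier of the class has a tight implementation in the class.

**Definition 2** (Convex Relaxation). Let $X$ be compact and convex. Start from the constraint $x\in X$ and process the units in order. For each unit, compute the range of each of its pre-activations subject to the constraints so far. Then constrain its pre-activations and outputs to the convex hull of its graph over these ranges. An assignment satisfying all the constraints is *feasible for $X$*. The certifier $\mathtt{cvx}$ certifies $c\in U_i$ at radius $\epsilon$ if $f_i-f_j>0$ for all $j\neq i$ at every assignment feasible for $B(c,\epsilon)$.

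On ReLU networks this is the triangle relaxation (Ehlers, 2017) with optimized intermediate bounds. It dominates Fast-Lin (Weng et al., 2018), KW (Wong & Kolter, 2018) and CROWN (Zhang et al., 2018); see Salman et al. (2019). It solves two convex programs per pre-activation, each with one ball constraint and a constant number of linear constraints per unit. We assume that these programs are solved exactly. From now on, "tight" refers to $\mathtt{cvx}$.

### 2.2 Convex Relaxations Are Not Piecewise-linear Limited

A certifier is PLL if its certified frontier, which we take to be the boundary of the certified set, is piecewise linear on every piecewise-linear network. Leino (2023, Appendix B.2) suggests that Fast-Lin and KW are PLL. However, the slopes these methods use vary with the point being certified, and this bends the frontier.

**Proposition 1.** *For $\ell_2$ perturbations, neither Fast-Lin nor KW is PLL. On a network with four ReLUs, their certified frontier contains a circular arc.*

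### 2.3 The Problem with Notches

Let $U$ be a class region and $p\in\partial U$. Near $p$, the complement of $U$ coincides with a closed polyhedral cone $C_p$ with apex $p$. This cone need not be convex.

**Definition 3** (Notch). The region $U$ has a *notch* at $p$ if there is a hyperplane $H$ through $p$ such that $C_p$ lies on one closed side of $H$ and $C_p\cap H$ is not convex. It has an *$\epsilon$-notch* at $p$ if there are $\epsilon$-balls $B_k\subset U$, each meeting $\operatorname{conv}C_p$, that converge to a ball containing $p$.

We will see that every $\epsilon$-notch is a notch, and that every notch is an $\epsilon$-notch for all small $\epsilon$. The basic example is the binary classifier in $\mathbb R^3$ with margin
$$f_1-f_2=\max\big(x_3,\ \min(x_1,x_2)\big).\tag{1}$$
The second class is a block with an L-shaped top in the plane $x_3=0$. A ball near the inner corner of the L can sink slightly below this plane without touching the block.

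**Theorem 2.** *Let $F$ be a piecewise-linear classifier and let $\epsilon>0$.*

*(i) If no class region has an $\epsilon$-notch, then $F$ has a ReLU implementation that is tight at radius $\epsilon$.*

*(ii) If $F$ is binary and a class region has an $\epsilon$-notch, then no implementation of $F$ with elementwise units is tight at radius $\epsilon$.*

For (ii), a sunken ball contains an average of nearby points from outside its class. We show that the average of the network's activations at those points is feasible, whatever the network.

For (i), the relaxation bounds a sum of ReLUs of affine functions exactly from below. It can therefore verify that a ball avoids one convex obstacle $\{\varphi_j\le0\}$, curved frontier included. The difficulty is to verify a conjunction of such statements, since the usual ReLU formula for a minimum is relaxed loosely. We use instead
$$q_j=(1-\varphi_j-\psi)_+,\qquad d_1=q_1,\quad d_j=|d_{j-1}-q_j|,\qquad G=(1-\psi-d_k)_+,\tag{2}$$
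where $|z|$ is implemented as $z_++(-z)_+$. The cutoff $\psi$ vanishes on the ball and confines each $q_j$ to a neighborhood of its own contact point. For nonnegative functions with disjoint supports, the absolute difference equals the maximum, and its relaxation never exceeds the larger of the two upper bounds.

**Corollary 3.** *A binary piecewise-linear classifier has a tight ReLU implementation at each radius if and only if neither class region has a notch. For any $m\geq 2$, the certifier $\mathtt{cvx}$ is complete on ReLU networks $\mathbb R^n\to\mathbb R^m$ if and only if $n\le2$. For the classifier (1), every implementation with elementwise units leaves a nonempty open set of robust points uncertified, at every radius.*

The negative statements also apply to all the methods that $\mathtt{cvx}$ dominates.

### 2.4 MinMax Restores Completeness

Theorem 2 rules out every elementwise piecewise-linear activation. An activation of two variables is enough.

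**Theorem 4.** *The certifier $\mathtt{cvx}$ is complete on MinMax networks in every dimension. Moreover, for every $\bar\epsilon>0$, each piecewise-linear classifier has a single MinMax implementation that is tight at all radii in $(0,\bar\epsilon]$.*

With MinMax units, a minimum of maxima of affine functions has exact lower bounds, and a maximum of minima has exact upper bounds. Either form certifies one side of a boundary, but we need one network that serves both sides. We obtain it from the fact that two balls on opposite sides of a polyhedral boundary can touch only where the boundary is flat.

## 3 The Capacity Needed for Exact Certification

In the experiment of Leino (2023), Lipschitz-based certification of a planar right-angled corner becomes nearly tight with 200 hidden units, and it is never exactly tight. Under convex relaxation, corners of every dimension can be certified exactly at modest cost.

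### 3.1 An Explicit Network for Corners

Let $U_1=\{x:a_1(x)>0,\dots,a_N(x)>0\}$ be nonempty, where the $a_i$ are affine with distinct unit gradients. Let $U_2$ be the complement of its closure.

**Theorem 5.** *For every $\epsilon>0$, this classifier has an implementation with $\binom N2+5N-1$ ReLUs that is tight at every radius $r\ge\epsilon$.*

Choose $K>0$ with $K\epsilon\,(2-\|\nabla a_i+\nabla a_j\|)\ge2$ for all $i\ne j$, and put $\varphi_i=Ka_i$. With $G$ as in (2), the network is
$$\psi=\sum_{i<j}(2-\varphi_i-\varphi_j)_++2\sum_i(-\varphi_i)_+,\qquad f_1=G+\big(\min_i\varphi_i\big)_+,\qquad f_2=\sum_i(-\varphi_i)_+.\tag{3}$$
The planar corner has $N=2$ and needs ten neurons. The $d$-dimensional corner, where Leino identifies a curse of dimensionality, needs $O(d^2)$.

### 3.2 Scope of the Results

Theorems 2(i) and 4 use compactness and give no bound on network size. They also do not say that training will find the implementations. Unlike Lipschitz-based certification, $\mathtt{cvx}$ must solve optimization problems at each test point.

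Theorem 2(ii), in turn, concerns an exactly prescribed boundary. A small change to the classifier can keep balls out of its notches.

**Proposition 6.** *Let $F$ be a piecewise-linear classifier with bounded decision boundary, and let $0<\delta<\epsilon$. One can relabel finitely many cubes, of arbitrarily small total volume and within distance $\delta$ of the boundary, so that the new classifier has a ReLU implementation that is tight at radius $\epsilon$.*

## 4 Related Work

**Expressivity under Convex Relaxations.** Interval-certified networks are universal approximators (Baader et al., 2020), although interval analysis cannot always be made exact (Mirman et al., 2022). The closest negative result is that of Baader et al. (2024), which concerns the exact values of a prescribed function on all boxes. We allow any function with the right boundary and ask only for signs, on balls of one radius. Their counterexample then becomes tightly certifiable, and Theorem 2 identifies all the binary counterexamples that remain.

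**Stronger Relaxations.** Mao et al. (2026) show that exact bounds can be obtained by widening a network and taking convex hulls of entire layers. They also observe that a much smaller relaxation bounds the maximum function exactly on a cube. Convex hulls of units with several inputs were developed by Anderson et al. (2020) and Tjandraatmadja et al. (2020). Theorem 4 covers every piecewise-linear classifier using hulls over two-dimensional boxes only.

**One-sided Exactness.** Convex ReLU networks can be minimized exactly by convex programming (Amos et al., 2017), and so can minima of maxima of affine functions (Anderson et al., 2023). We use both ideas. Each handles one side of a boundary, and most of our work goes into handling both sides with the same network. The final covering step in Theorem 4 follows the classical lattice proof of the Stone–Weierstrass theorem.

**Lipschitz-based Certification.** Norm-constrained piecewise-linear networks are now known to approximate all Euclidean 1-Lipschitz maps on compact sets (Goujon, 2026; Murari et al., 2026). This gives approximate tightness, while Leino's theorem still excludes exact tightness.

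## 5 Conclusions and Future Directions

Piecewise linearity does not prevent an efficient certifier from recovering a curved robust frontier. For the triangle relaxation, the only obstruction is the notch, which first appears in dimension three. MinMax activations remove it without leaving the piecewise-linear class.

Two questions remain open. The first is how the size of the smallest tight implementation depends on the geometry of a nonconvex boundary. The second is whether a curved elementwise activation can make $\mathtt{cvx}$ tight at a notch.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- B. G. Anderson, S. Pfrommer, S. Sojoudi. Tight certified robustness via min-max representations of ReLU neural networks. arXiv:2310.04916, 2023.
- R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. Mathematical Programming, 2020.
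- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
- M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
- R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. ATVA, 2017.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV, 2017.
- K. Leino. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.
- Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. ICLR, 2026.
- M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235; journal version in TMLR, 2022.
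- D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560, 2026.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, J. P. Vielma. The convex relaxation barrier, revisited. NeurIPS, 2020.
- T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML, 2018.
- E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.
- H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.

## A Proofs

A tilde denotes the value of a quantity at a feasible assignment with input $x$. True assignments at points of $X$ are feasible. If $X$ is a single point, no other assignment is. For a ReLU $y=z_+$ and $M\ge0$, Definition 2 gives three rules:

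- **(R1)** $\tilde y\ge\tilde z_+$.
- **(R2)** If $\tilde z\le M$ at all feasible assignments, then $\tilde y\le M$.
- **(R3)** If $|\tilde z|\le M$ at all feasible assignments, then $\tilde y\le(\tilde z+M)/2$.

In ReLU networks we compute a minimum of affine functions by iterating $\min(a,b)=a-(a-b)_+$. By (R1), its relaxed value is at most its true value. With (R2), this gives a fourth rule:

- **(R4)** For affine $b_l$, if $(\min_l b_l)_+$ vanishes on $X$, then its relaxed value is always zero.

### A.1 Proof of Proposition 1

**Statement.** *Fast-Lin and KW have a curved certified frontier on a network with four ReLUs.*

*Proof.* Take $f_1=\sum_{i=1}^2\big((x_i)_++(-x_i)_+\big)$, $f_2=6/25$ and $\epsilon=1$. Both methods bound a ReLU with input range $[l,u]$, where $l<0<u$, from below by $uz/(u-l)$. For a center $c\in(-1,1)^2$, the resulting lower bound on $f_1$ is
$$\sum_i\Big(\frac{1+c_i}{2}x_i-\frac{1-c_i}{2}x_i\Big)=c\cdot x.$$
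Its minimum over $B(c,1)$ is $\|c\|^2-\|c\|$. Within the square, class 1 is therefore certified exactly when $\|c\|>6/5$. Since $6/5<\sqrt2$, this circle passes through the square. ∎

### A.2 Proof of Theorem 2

**Statement.** *(i) Without $\epsilon$-notches there is a ReLU implementation tight at radius $\epsilon$. (ii) A binary classifier with an $\epsilon$-notch has no elementwise implementation tight at radius $\epsilon$.*

We begin with (ii).

**Lemma 7.** *Let balls $B_k$ witness an $\epsilon$-notch of $U$ at $p=0$, and let $\nu$ be the limit of their centers. Then $C_0\subset\{\nu\cdot x\le0\}$. Moreover, there are $v_1,\dots,v_s\in C_0$ orthogonal to $\nu$ such that, along a subsequence, $B_k$ contains the average of points $p_{k,i}=\mu_{k,i}v_i$ with $0<\mu_{k,i}\to0$. In particular, $U$ has a notch at $p$.*

*Proof.* The interior of $B(\nu,\epsilon)$ lies in $U$, so $\|\nu\|=\epsilon$. Every ray from $0$ with direction $w$ satisfying $\nu\cdot w>0$ enters this interior immediately. This proves the first claim.

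The cone $\hat C=\operatorname{conv}C_0$ is generated by finitely many vectors of $C_0$. Let $x_k$ be the projection onto $\hat C$ of the center $c_k$ of $B_k$. Then $x_k\in B_k$, so $x_k\ne0$. Also $x_k\to0$, since $\nu$ projects to $0$.

By Carathéodory's theorem, $x_k$ is a positive combination of linearly independent generators. Pass to a subsequence on which these are the same vectors $v_1,\dots,v_s$. By independence the coefficients tend to zero, and multiplying them by $s$ gives the $\mu_{k,i}$.

Projection onto a convex cone satisfies $(c_k-x_k)\cdot v_i\le0$ and $(c_k-x_k)\cdot x_k=0$. Hence $(c_k-x_k)\cdot v_i=0$ for each $i$, and in the limit $\nu\cdot v_i=0$. Finally, $x_k\in U$ is close to $0$, so $x_k\notin C_0$. Thus $C_0\cap\nu^\perp$ is not convex. ∎

*Proof of (ii).* Suppose $U_1$ has the $\epsilon$-notch, and use the notation of Lemma 7. Fix an implementation. Average its true assignments at $p_{k,1},\dots,p_{k,s}$, and denote averages by a bar. Averaging preserves all affine relations. For large $k$ we have $p_{k,i}\notin U_1$, so $\bar f_1-\bar f_2\le0$. Since $c_k$ is robust, it suffices to prove that the averaged assignment is feasible for $B_k$ when $k$ is large.

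We argue by induction over the units. The averaged input lies in $B_k$. Consider a unit $y=\sigma(z)$ with computed range $[l,u]$. By induction, $\bar z\in[l,u]$. Near the origin, the true pre-activation has the form $z(x)=z(0)+D(x)$, with $D$ continuous and positively homogeneous. There are two cases.

*The numbers $D(v_i)$ are all nonnegative or all nonpositive.* For large $k$, the values $z(p_{k,i})$ lie in one interval on which $\sigma$ is affine. Hence $\bar y=\sigma(\bar z)$, and $(\bar z,\bar y)$ is on the graph of $\sigma$ over $[l,u]$.

*The numbers $D(v_i)$ take both signs.* Then so do the numbers $D(v_i+\theta\nu)$, for a fixed small $\theta>0$. These directions enter the interior of the limit ball. So there are two fixed interior points, one with $z>z(0)$ and one with $z<z(0)$. Both belong to $B_k$ for large $k$. Hence $[l,u]$ contains a fixed neighborhood of $z(0)$, and eventually contains every $z(p_{k,i})$. Thus $(\bar z,\bar y)$ is an average of points on the graph of $\sigma$ over $[l,u]$.

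In both cases the unit's constraint holds. ∎

For (i), we first analyze the network (2). A *hinge sum* is a positive combination of ReLUs of affine functions of $x$. By (R1), its relaxed value is at least its true value. If $k=0$ in (2), we set $d_0=0$.

**Lemma 8.** *In (2), let $\psi$ be a hinge sum and let each $\varphi_j$ be affine or a hinge sum.*

*(a) If $\psi=0$ and all $\varphi_j>0$ on $X$, then always $\tilde G>0$.*

*(b) If $\psi\ge1$ on $X$, then always $\tilde G=0$.*

*(c) Suppose that, for some $j$, we have $\varphi_j\le0$ on $X\cap\{\psi<1\}$, and $\varphi_l+\psi\ge1$ on $X$ for all $l\ne j$. If $\varphi_j$ is affine or $X$ is a point, then always $\tilde G=0$.*

*Proof.* By (R1) and (R3), if $|\tilde z|\le M$ at all feasible assignments, then the relaxed value of $z_++(-z)_+$ lies in $[|\tilde z|,M]$.

(a) Choose $\delta\in(0,1]$ with all $\varphi_j\ge\delta$ on $X$. By (R2), $\tilde\psi=0$ and $\tilde q_j\in[0,1-\delta]$. Inductively $\tilde d_j\in[0,1-\delta]$, so $\tilde G\ge\delta$.

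(b) The pre-activation of $G$ is at most $1-\psi(x)\le0$. Apply (R2).

(c) By (R2), $\tilde q_l=0$ for $l\ne j$. Hence $\tilde d_l=0$ for $l<j$, and
$$\tilde d_k\ge\dots\ge\tilde d_j\ge\tilde q_j\ge1-\varphi_j(x)-\tilde\psi.$$
The last step uses $\tilde\varphi_j=\varphi_j(x)$. The pre-activation of $G$ is therefore at most $\min\big(\varphi_j(x),1-\psi(x)\big)\le0$. Apply (R2). ∎

*Proof of (i).* For each open polyhedral set $U$ without $\epsilon$-notches, we construct a sum $g_U$ of ReLU outputs such that:

1. $\{g_U>0\}=U$;
2. $\tilde g_U>0$ whenever $X$ is an $\epsilon$-ball in $U$;
3. $\tilde g_U=0$ whenever $X$ is an $\epsilon$-ball disjoint from $U$.

The logits $g_{U_1},\dots,g_{U_m}$ then form a tight implementation.

*Step 1: reduction to a local problem.* Fix affine functions $a_1,\dots,a_N$ with unit gradients whose signs determine membership in $U$. For $x\in U$, the open convex polyhedron
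$$\{y: a_i(y)a_i(x)>0\text{ whenever }a_i(x)\ne0\}$$
lies in $U$, because each of its points has the same signs as points arbitrarily close to $x$. Finitely many such polyhedra cover $U$. For each of them, written as $\{\min_l b_l>0\}$, include the term $(\min_lb_l)_+$ in $g_U$. These terms give property 1, and they respect property 3 by (R4).

Give a ball $B(c,\epsilon)\subset U$ the *signature* $(a_i(c))_i$. The closure $T$ of the set of signatures in $[-\infty,\infty]^N$ is compact. For each $\tau\in T$ we will construct a network $G$ of the form (2) such that:

- $\tilde G>0$ for all $\epsilon$-balls in $U$ with signature near $\tau$;
- $\tilde G=0$ whenever $X$ is an $\epsilon$-ball or a point disjoint from $U$.

Adding finitely many such networks to $g_U$ gives property 2 and preserves the other two.

*Step 2: the limit ball.* Let $I$ be the set of finite coordinates of $\tau$, and let $s_i$ be the sign of $\tau_i$ for $i\notin I$. Let $\pi$ be the orthogonal projection onto $W=\operatorname{span}\{\nabla a_i:i\in I\}$, and put $O=\{x:s_ia_i(x)>0\text{ for all }i\notin I\}$.

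Within $O$, membership in $U$ depends only on $\pi x$. So the open polyhedral set $U^*=\pi(U\cap O)\subset W$ satisfies
$$U\cap O=\pi^{-1}(U^*)\cap O.$$
As the signature tends to $\tau$, the point $\pi c$ tends to a fixed $c^*\in W$, and $s_ia_i(c)\to\infty$ for $i\notin I$. Hence the $\epsilon$-ball $B^*\subset W$ centered at $c^*$ has its interior in $U^*$.

The set $V^*=W\setminus U^*$ is a finite union of closed convex sets, each meeting $B^*$ in at most one point. Write $V^*\cap B^*=\{p_1,\dots,p_k\}$, and let $C_j$ be the local cone of $V^*$ at $p_j$. This cone lies on the far side of the tangent hyperplane at $p_j$, so $B^*\cap\operatorname{conv}C_j=\{p_j\}$.

Every $\epsilon$-ball in $U^*$ sufficiently close to $B^*$ avoids each $\operatorname{conv}C_j$. To see this, choose $e\in W^\perp$ with $B(c^*+e,2\epsilon)\subset O$. Translating the centers of a sequence of counterexamples by $e$ would give an $\epsilon$-notch of $U$ at $p_j+e$.

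*Step 3: the network.* Choose disjoint open neighborhoods $D_j\subset W$ of the $p_j$ with $V^*\cap D_j=C_j\cap D_j$. Call $p_j$ *flat* if $C_j$ is a half-space. If $p_j$ is not flat, shrink $D_j$ until it meets no $\epsilon$-ball contained in $V^*$. This is possible, since otherwise a limit ball in $V^*$ would contain $p_j$. Then $C_j$ would contain a half-space, and hence equal one.

Choose $\varphi_j$ with $\{\varphi_j\le0\}=\operatorname{conv}C_j$, taking it affine if $p_j$ is flat and a hinge sum otherwise. Scale it so that $\varphi_j>1$ on $B^*\setminus D_j$. By compactness there is $\eta>0$ such that, for all $w\in W$ within distance $\eta$ of $B^*$,
$$w\in V^*\ \Rightarrow\ w\in\bigcup_jD_j,\qquad\qquad\varphi_j(w)<1\ \Rightarrow\ w\in D_j.\tag{4}$$
Choose a polytope $\{w:e_l(w)\le0\text{ for all }l\}$, with the $e_l$ affine, that contains $B^*$ in its interior and lies within distance $\eta/2$ of it. Regard $\varphi_j$ and $e_l$ as functions on $\mathbb R^n$ by composing with $\pi$. Set
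$$\psi=K\sum_l(e_l)_++\sum_{i\notin I}(2\epsilon+2-s_ia_i)_++2\sum_{p_j\text{ flat}}(-\varphi_j)_+ .$$
For large $K$, every $x$ in the convex set $Z=\{\psi<2\}$ has $\pi x$ within distance $\eta$ of $B^*$, and has $s_ia_i(x)>2\epsilon$ for $i\notin I$. The last sum ensures that $\varphi_j+\psi\ge\psi/2$ for every $j$. Define $G$ by (2).

*Step 4: verification.* Consider a ball in $U$ with signature near $\tau$. By Step 2, all $\varphi_j$ are positive on it and $\psi$ vanishes on it. Lemma 8(a) gives $\tilde G>0$.

Now let $X$ be an $\epsilon$-ball or a point disjoint from $U$. If $X$ misses $Z$, Lemma 8(b) applies. Otherwise $X\subset O$, so $\pi X\subset V^*$. By (4), the connected set $\pi(X\cap Z)$ lies in a single $D_j$. Hence $\varphi_j\le0$ on $X\cap Z$. If $X$ is a ball, then $\pi X$ is an $\epsilon$-ball in $V^*$ meeting $D_j$, so $p_j$ is flat and $\varphi_j$ is affine.

Finally, suppose that $\varphi_l+\psi<1$ at some $x\in X$. Then $x\in Z$ and $\varphi_l(x)<1$, so $\pi x\in D_l$ by (4). This forces $l=j$. Lemma 8(c) now gives $\tilde G=0$. ∎

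### A.3 Proof of Corollary 3

**Statement.** *Notches characterize tightness at each radius, ReLU networks give completeness exactly when $n\le2$, and (1) fails on an open set.*

*Proof.* By Lemma 7, every $\epsilon$-notch is a notch. Conversely, let $H$ witness a notch at $0$. Choose $y\in\operatorname{conv}(C_0\cap H)\setminus C_0$, and a normal $\nu$ to $H$ of length $\epsilon$ with $C_0\subset\{\nu\cdot x\le0\}$. The ball $B(\nu+y/k,\epsilon)$ meets this half-space only at $y/k$, which lies in $\operatorname{conv}C_0$ but not in $C_0$. For small $\epsilon$ and large $k$, these balls lie in $U$ and witness an $\epsilon$-notch. The first claim follows from Theorem 2.

If $n\le2$, then $C_p\cap H$ is a point, a ray or a line. There are thus no notches, and Theorem 2(i) gives completeness.

If $n\ge3$, take the classifier (1), with any further classes empty. Here $\operatorname{conv}C_0=\{x_3\le0\}$. The open set
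$$E=\{c:\ c_1,c_2>0,\ \ 0<c_3<\epsilon,\ \ c_3^2+\min(c_1,c_2)^2>\epsilon^2\}$$
consists of robust points and has $\epsilon e_3$ in its closure. Any sequence of centers in $E$ tending to $\epsilon e_3$ witnesses an $\epsilon$-notch.

The complement of $U_1$ is the closure of $U_2$, so every implementation has $f_1-f_2\le0$ there. This inequality is the only place where the proof of Theorem 2(ii) used that $F$ is binary. Hence each such sequence contains uncertified points. It follows that all points of $E$ sufficiently near $\epsilon e_3$ are uncertified. ∎

### A.4 Proof of Theorem 4

**Statement.** *Every piecewise-linear classifier has a MinMax implementation that is tight at all radii in $(0,\bar\epsilon]$.*

Fix a class region $U$, and affine functions $a_1,\dots,a_N$ with unit gradients whose signs determine it. Put $a_0=1$. Call a ball of radius at most $\bar\epsilon$ *inner* if it lies in $U$, and *outer* if it is disjoint from $U$. In this proof the *signature* of $B(c,r)$ is
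$$t=\big(a_i(c)/r\big)_{i=0}^N\in[-\infty,\infty]^{N+1}.$$
Note that $t_0\ge1/\bar\epsilon$.

**Lemma 9.** *Let $\alpha$ and $\beta$ be limits of signatures of inner and outer balls, respectively. There is a function $h$, either a maximum or a minimum of finitely many affine functions, that is positive on all inner balls with signature near $\alpha$ and nonpositive on all outer balls with signature near $\beta$.*

*Proof.* Call these balls *nearby*. We may shrink the two open neighborhoods of signatures as needed.

It suffices to find a closed convex polyhedron $P$ that contains all nearby balls of one kind and whose interior misses all nearby balls of the other kind. Indeed, a nearby inner ball remains one after a small translation. So if the inner balls miss $\operatorname{int}P$, they miss $P$, and we take a maximum $h$ with $P=\{h\le0\}$. If they lie in $P$, they lie in $\operatorname{int}P$, and we take a minimum $h$ with $\operatorname{int}P=\{h>0\}$.

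Color a pattern in $\{+,-\}^N$ positive if it is the sign pattern of a point of $U$, and negative otherwise. For $t\in[-\infty,\infty]^{N+1}$, let $\chi_t(w)$ be the color of the sign pattern of $(t_i+\nabla a_i\cdot w)_{i\ge1}$. This is defined off finitely many hyperplanes. Call a ball positive or negative for $\chi_t$ if almost all its points have that color.

The unit ball $\mathbb B$ is positive for $\chi_t$ when $t$ is the signature of an inner ball, and negative when $t$ is that of an outer ball. Passing to the limit, $\mathbb B$ is positive for $\chi_\alpha$ and negative for $\chi_\beta$. The rest of the argument uses only colors, so it is symmetric in the two kinds of ball.

*Step 1: contacts are flat.* Suppose that a positive and a negative ball of some $\chi_t$ touch at $w_0$, with common tangent hyperplane $H$. Near $w_0$ the color is constant along rays from $w_0$. It is therefore positive on one side of $H$ and negative on the other. In particular, $H$ is one of the finitely many hyperplanes defining $\chi_t$.

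A ball sufficiently close to either of the two, and of the same color, stays on its closed side of $H$. It could cross $H$ only near $w_0$, and would then contain an open set of the wrong color.

*Step 2: an enclosing polytope.* We claim that for all $\kappa,\eta>0$ there is a polytope $\Pi\subset(1+\eta)\mathbb B$ with the following two properties for $\chi_\beta$. It contains all negative balls sufficiently close to $\mathbb B$, and its interior meets no positive ball of radius $\kappa$.

Take a polytope inside $(1+1/k)\mathbb B$ that has $\mathbb B$ in its interior. For each hyperplane $H$ at which a positive ball touches $\mathbb B$, intersect it with the closed side of $H$ containing $\mathbb B$. By Step 1, the result $\Pi_k$ is a polytope with the first property. If the second property failed for infinitely many $k$, a subsequence of the offending balls would converge to a positive ball touching $\mathbb B$. By Step 1, they would eventually lie on the far side of the corresponding $H$, a contradiction.

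*Step 3: nearby signatures differ by a similarity.* Let $I$ be the set of finite coordinates of $\beta$. Let $A$ be the matrix with rows $\nabla a_i$ for $i\in I$, and let $s_i$ be the sign of $\beta_i$ for $i\notin I$. We claim that signatures $t$ near $\beta$ satisfy
$$t_I=\mu(\beta_I+Av),\qquad\text{with }(\mu,v)\to(1,0)\text{ as }t\to\beta.\tag{5}$$
All the vectors $t_I=a_I(0)/r+Ac/r$, and hence also $\beta_I$, lie in the space $\mathbb R\,a_I(0)+\operatorname{range}A$. If $\beta_I\notin\operatorname{range}A$, this space equals $\mathbb R\beta_I\oplus\operatorname{range}A$, and (5) follows.

If $\beta_I\in\operatorname{range}A$, then $0\notin I$, since $\beta_0>0$ and $\nabla a_0=0$. So $r\to0$ as $t\to\beta$. Since $a_I(0)/r$ stays bounded modulo $\operatorname{range}A$, we get $a_I(0)\in\operatorname{range}A$. Then (5) holds with $\mu=1$.

Let $J$ be the set of finite coordinates of $\alpha$. Up to exchanging $\alpha$ and $\beta$, one of the next two steps applies.

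*Step 4: the case where $J\not\subset I$, or where $J=I$ and $0\notin\beta_I+A\mathbb B$.* For a polytope $\Pi$ from Step 2, let $P$ be the set of $x$ for which there are $\lambda\ge0$ and $w\in\Pi$ with
$$a_I(x)=\lambda(\beta_I+Aw),\qquad s_ia_i(x)\ge3\lambda\quad(i\notin I).\tag{6}$$
These conditions are linear in $(x,\lambda,\lambda w)$, so $P$ is a closed convex polyhedron.

We first choose $\eta$ and $\kappa$. Suppose that $x$ satisfies (6) and lies in a nearby inner ball of radius $r$. Then $|a_i(x)|\le(|\alpha_i|+2)r$ for $i\in J$. If $J\not\subset I$, some $i\in J$ has $|a_i(x)|\ge3\lambda$, and we take $\eta=1$. Otherwise we take $\eta$ so small that $\|\beta_I+Aw\|$ is bounded away from zero on $(1+\eta)\mathbb B$. In both cases $r\ge\kappa\lambda$, for a constant $\kappa\in(0,1]$ that does not depend on $\Pi$. Fix $\Pi$ for these values of $\kappa$ and $\eta$.

Let $B(c,r)$ be a nearby outer ball. By (5), the ball $v+\mathbb B/\mu$ is negative for $\chi_\beta$ and close to $\mathbb B$, so it lies in $\Pi$. For $w'\in\mathbb B$, the point $c+rw'$ satisfies (6) with $\lambda=r\mu$ and $w=v+w'/\mu$. Thus $P$ contains the ball.

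The center of such a ball satisfies (6) with $\lambda>0$ and $w\in\operatorname{int}\Pi$. So does every $x\in\operatorname{int}P$, since $x$ is a convex combination of a point of $P$ and this center, with positive weight on the center.

Suppose that such an $x$ lies in a nearby inner ball. That ball has radius at least $\kappa\lambda$, so it contains a ball $D\ni x$ of radius $\kappa\lambda$. For $y\in D$,
$$a_I(y)=\lambda\Big(\beta_I+A\big(w+\tfrac{y-x}{\lambda}\big)\Big),\qquad s_ia_i(y)\ge3\lambda-2\kappa\lambda>0\quad(i\notin I).$$
Hence $w+(D-x)/\lambda$ is a ball of radius $\kappa$ that is positive for $\chi_\beta$ and contains $w\in\operatorname{int}\Pi$. This contradicts Step 2, so $P$ is as required.

*Step 5: the case where $J=I$, $\alpha_I=Av_+$ and $\beta_I=Av_-$, with $v_\pm\in\mathbb B$.* If $\alpha_i\ne\beta_i$ for some $i\notin I$, take $P=\{s_ia_i\ge0\}$.

Otherwise, let $t^\circ$ be zero on $I$ and agree with $\alpha$ and $\beta$ elsewhere. For $\chi_{t^\circ}$, the ball $v_++\mathbb B$ is positive and the ball $v_-+\mathbb B$ is negative. Both contain $0$, so they touch there. This coloring is constant on entire rays from $0$. By Step 1, it equals the sign of $s\nabla a_i\cdot w$ for some $i\in I$ and some sign $s$.

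By (5) and its analogue for $\alpha$, every nearby signature has $t_I=Av'$ for some $v'$. On $\mathbb B$, the color $\chi_t(w)=\chi_{t^\circ}(w+v')$ is then the sign of $s(t_i+\nabla a_i\cdot w)$. Thus $sa_i\ge0$ on nearby inner balls and $sa_i\le0$ on nearby outer balls. Take $P=\{sa_i\le0\}$. ∎

*Proof of Theorem 4.* Implement minima and maxima by trees of MinMax units. Say that a formula *accepts* $X$ if its relaxed value is always positive, and *rejects* $X$ if its relaxed value is always nonpositive.

A relaxed maximum is at least each argument, and at most the largest of their upper bounds. So it accepts when some argument accepts, and rejects when all arguments reject. Dually, a minimum accepts when all arguments accept, and rejects when some argument rejects. The same inequalities show that a maximum or a minimum of affine functions accepts every $X$ on which it is positive, and rejects every $X$ on which it is nonpositive.

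The closures of the sets of inner and outer signatures are compact. Fix $\alpha$ in the first. Cover the second by finitely many of the neighborhoods given by Lemma 9, and let $h_\alpha$ be the minimum of the corresponding functions. (Take $h_\alpha=1$ if there are no outer balls.) Then $h_\alpha$ rejects all outer balls and accepts all inner balls with signature near $\alpha$. A maximum $h$ of finitely many $h_\alpha$ therefore accepts all inner balls and rejects all outer balls.

Write the complement of $U$ as a finite union of sets $\{b_l\le0\}$, each $b_l$ a maximum of affine functions. Put
$$g_U=\max\big(0,\ \min(h,b_1,b_2,\dots)\big),$$
or $g_U=0$ if $U$ is empty. The relaxed value of $g_U$ is positive for inner balls and zero for outer balls. Its true value vanishes off $U$. It is positive on $U$, because every point of $U$ lies in an inner ball. The logits $g_{U_1},\dots,g_{U_m}$ form the required implementation. ∎

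### A.5 Proof of Theorem 5

**Statement.** *The network (3) has $\binom N2+5N-1$ ReLUs and is an implementation that is tight at every radius $r\ge\epsilon$.*

*Proof.* The cutoff $\psi$ uses $\binom N2+N$ units, which include those of $f_2$. The rest of (2) uses $N+2(N-1)+1$ units, and $(\min_i\varphi_i)_+$ uses $N$.

Let $B(c,r)\subset U_1$ with $r\ge\epsilon$. Then $a_i(c)>r$ for all $i$. On the ball we therefore have, for $i\neq j$,
$$\varphi_i+\varphi_j>Kr\,\big(2-\|\nabla a_i+\nabla a_j\|\big)\ge2.$$
So $\psi=0$ on the ball. Lemma 8(a) gives $\tilde f_1>0$, and (R2) gives $\tilde f_2=0$.

Now let $X$ be any compact convex set disjoint from $U_1$. We show that $\tilde G=0$. If $X$ misses $Z=\{\psi<2\}$, this is Lemma 8(b). Otherwise, note that $\varphi_i+\varphi_j>0$ on $Z$ for all $i\ne j$. The convex set $X\cap Z$ is thus partitioned by the relatively closed sets $\{\varphi_j\le0\}$, so it lies in one of them. Fix that index $j$.

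Suppose that $\varphi_l+\psi<1$ at some $x\in X$, with $l\ne j$. Since $\varphi_l+\psi\ge\psi/2$, we have $x\in Z$. Since $\psi\ge2-\varphi_l-\varphi_j$, we have $\varphi_j(x)>1$, a contradiction. So Lemma 8(c) applies.

Together with (R4), this gives $\tilde f_1=0$. Taking $X$ to be a point, we conclude that $\{f_1>0\}=U_1$. Clearly $\{f_2>0\}=U_2$, so the network implements the classifier. Finally, for a ball in $U_2$ we have $\tilde f_2\ge f_2(x)>0=\tilde f_1$. ∎

### A.6 Proof of Proposition 6

**Statement.** *Relabeling finitely many small cubes near a bounded decision boundary permits a tight ReLU implementation.*

*Proof.* Let $\Sigma$ be the decision boundary. Let $S$ be a finite $\delta/4$-net of the compact set of points at distance $\delta/2$ from $\Sigma$. Center disjoint closed cubes at the points of $S$, of diameter less than $\delta/4$ and as small as desired. Give the interior of each cube a different class, and add its surface to the decision boundary.

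Let $B$ be a limit of $\epsilon$-balls contained in a new class region. Its interior avoids $\Sigma$ and the cubes. Suppose that $B$ touches $\Sigma$ at $p$. The point at distance $\delta/2$ from $p$ toward the center of $B$ then has distance exactly $\delta/2$ from $\Sigma$. A point of $S$ lies within $\delta/4$ of it, and hence in the interior of $B$, a contradiction.

So $B$ can touch only cubes, where the local cone is convex. By Lemma 7 there is no $\epsilon$-notch. The proof of Theorem 2(i) applies to any disjoint open polyhedral regions without $\epsilon$-notches, and it gives the implementation. ∎
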